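# Packet Errors Select the Mask in Pruned Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this letter, we ask whether the effects of network pruning and packet errors on wireless federated learning (FL) add up, as existing convergence bounds suggest. They do not when users prune by magnitude and upload only the retained gradient entries. For separable losses, we determine the long-run mask. Under any positive packet error rates, it favors the weights on whose sign all users agree, regardless of their sample numbers. Thus, i) arbitrarily rare errors and arbitrarily light pruning can jointly destroy a trained model, but ii) packet errors can also remove the error floor of pruning. In Gaussian sparse regression with $I$ users and a small initialization, they raise the critical pruning rate for exact recovery from $0$ to exactly $1-2^{1-I}$.

## I. Introduction

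Federated learning (FL) over wireless links must cope with slow devices and unreliable uplinks. Network pruning shortens training and uploading, while corrupted packets are usually discarded. To allocate resources well, a designer needs to know how the two act together.

Several works have bounded their effects. Chen *et al.* in [2] treated packet errors, and Liu *et al.* in [3] treated pruning. Ren *et al.* in [1] combined them and bounded the error floor by a packet error term plus a pruning term. Hou *et al.* in [4] added a third term for quantization. However, the proof in [1], like that of Lin *et al.* in [5], uses the entire gradient at the pruned model, while the latency model pays only for the retained entries.

Pruned uploads were analyzed by Zhou *et al.* in [6], whose guarantee concerns the weights that some user retains. Wu *et al.* in [7] allowed partial participation and noted that weights below the pruning threshold are not updated. In centralized training, masks are explored on purpose, by injected noise [8] or by dense gradients [9]. Agreement across data subsets has also been imposed on purpose, to select variables [10] or gradient entries [11].

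These works do not determine which weights survive over lossy links, and to our knowledge the question has not been posed. The main contributions are as follows.

1. For separable losses, we characterize the long-run mask. Starting from the optimum, it ranks each weight by the distance from zero to the range of the users' local optima.
2. We show that the additive bound of [1] does not extend to pruned uploads, even up to a constant factor.
3. For sparse regression, where the weights are coupled, we prove a sharp threshold on the pruning rate. Below $1-2^{1-I}$, lossy FL converges linearly to the exact optimum, whereas the bounds in [1], [4], [6] keep a pruning floor. With reliable links, the threshold is zero.

## II. System Model

We use the system of [1], with one base station (BS) and $I\ge2$ user equipments (UEs), indexed by $\mathcal I$. UE $i$ has $K_i$ samples and a loss $F_i:\mathbb R^n\to\mathbb R$. For nonempty $C\subseteq\mathcal I$, let
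$$F_C=\frac{\sum_{i\in C}K_iF_i}{\sum_{i\in C}K_i},\qquad F=F_{\mathcal I},\qquad K=\sum_iK_i .$$
A subscript $C$ always denotes this weighted average. All UEs use one pruning rate $\rho\in(0,1)$, as in the fixed pruning rate scheme of [1]. They prune $m=\lfloor\rho n\rfloor\ge1$ weights and retain $k=n-m$.

### A. Communication Latency Model

Let $t_i^{\rm np}$ be the training and uploading time of UE $i$ without pruning. With broadcasting time $t^{\rm d}$ and aggregation time $t^{\rm a}$, one round takes
$$t=t^{\rm d}+t^{\rm a}+(1-\rho)\max_i t_i^{\rm np}. \tag{1}$$
The factor $1-\rho$ reflects that a UE computes and uploads only the retained gradient entries.

### B. Federated Learning Model

No pruning rule is specified in [1], and we use magnitude pruning as in [4]. The mask $M_s$ is the set of the $k$ largest-magnitude weights of the global model $W_s$, with ties broken by index. The pruned model is $\tilde W_s=P_{M_s}W_s$, where $P_M$ zeroes the entries outside $M$.

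The packet of UE $i$ is lost with probability $q_i$, independently across UEs and rounds. Rounds without any reception change nothing and are not counted. If $C_s$ is the set of received UEs, then
$$W_{s+1}=W_s-\eta P_{M_s}\nabla F_{C_s}(\tilde W_s). \tag{2}$$
The links are *reliable* if all $q_i=0$, and *lossy* if all $q_i\in(0,1)$. Lossy links satisfy
$$p:=\min_i\Pr\{C_s=\{i\}\}>0 .$$

## III. Convergence and Problem Formulation

### A. Convergence Analysis

Let $\theta_s$ be the $m$-th smallest magnitude in $W_s$. Retained weights have magnitude at least $\theta_s$, and every weight of larger magnitude is retained.

**Lemma 1.** For any losses, $\theta_s$ is non-increasing, and so has a limit $\theta_\infty$.

*Proof:* Update (2) leaves the $m$ pruned weights unchanged. ∎

The first consequence of packet errors holds without convexity.

**Proposition 1.** Let the losses be continuously differentiable and the links lossy. Almost surely, the following holds. If $M_s=M$ for all large $s$ and $x_0$ is an accumulation point of $\tilde W_s$, then for every UE $i$ the iterates $x_{l+1}=x_l-\eta P_M\nabla F_i(x_l)$ satisfy $|x_{l,j}|\ge\theta_\infty$ for all $l\ge1$ and $j\in M$.

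*Proof:* Fix $M,i,l$ and a rational $a$. Let $O$ be the open set of starting points for which $\min_{j\in M}|x_{l,j}|<a$. Whenever $\tilde W_s\in O$, the next $l$ rounds receive only UE $i$ with conditional probability at least $p^l$. Apply the conditional Borel–Cantelli lemma along each residue class of $s$ modulo $l$. If $O$ is visited infinitely often, then infinitely many visits are followed by such a run. If the mask is eventually $M$, some retained weight then has magnitude below $a$, so $\theta_\infty<a$. There are only countably many choices of $(M,i,l,a)$. ∎

Thus, a mask can settle only if no single UE would push one of its weights below the threshold. To identify the mask, we make the following assumption, which covers mean estimation and regression with orthogonal features.

**Assumption 1.** $F_i(W)=\sum_jf_{ij}(W_j)$, where $f_{ij}$ is $\mu$-strongly convex and $\beta$-smooth with minimizer $z_{ij}$. The learning rate satisfies $0<\eta\le1/(2\beta)$.

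Define the range and the *margin* of weight $j$ by
$$H_j=\Big[\min_iz_{ij},\ \max_iz_{ij}\Big],\qquad d_j={\rm dist}(0,H_j).$$
The weights in $U=\{j:d_j>0\}$ are called *unanimous*. Let $W^*$ minimize $F$, so that $W_j^*\in H_j$.

**Theorem 1.** Let Assumption 1 hold and the links be lossy.

1. For Lebesgue-almost every $W_0$, the following holds almost surely. If $|U|\ge k$, then $M_s\subseteq U$ for all large $s$. If $|U|<k$, then $U\subset M_s$ for all large $s$, and $\theta_\infty=0$.
2. Suppose that $W_{0,j}$ has the sign of $H_j$ for every $j\in U$. Almost surely, for all large $s$, the mask consists of $k$ weights with the largest scores $\omega_j=\min\{|W_{0,j}|,d_j\}$.
3. Let $W_0=W^*$, so that $\omega_j=d_j$. Suppose that the $k$-th largest margin exceeds the next by $\Delta>0$, and choose an integer $T\ge1$ with $(1-\eta\mu)^T\max_j|H_j|<\Delta$. The expected number of rounds in which the mask differs from its limit is at most $mTp^{-T}$.

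*Proof:* See Appendix A. ∎

With reliable links and $W_0=W^*$, the model never moves, and the mask ranks the weights by $|W_j^*|$. With lossy links, it eventually ranks them by $d_j$. For given local losses, this ranking involves neither $q_i$ nor $K_i$, so a UE with one sample has the same veto as any other.

The limit on $\eta$ cannot be relaxed. Take two UEs with $f_{ij}(x)=(x\mp1)^2/2$ and $1/2<\eta\le1$. If $K_1/K_2$ is large, every update sends $[-1,1]$ into a subset bounded away from zero. Such a weight can stay retained although its margin is zero.

**Corollary 1.** For any sample numbers, any $1\le m<n$, any $\eta\in(0,1]$ and any $\epsilon>0$, there are losses $F_i(W)=\frac12\|W-z_i\|^2$ with the following property. Starting from $W_0=W^*$, the ratio $e_s=\|\nabla F(W_s)\|^2/\|\nabla F(0)\|^2$ satisfies:

- $e_s=0$ with pruning and reliable links;
- $\mathbb E[e_s]\le\sum_iq_i$ with lossy links and no pruning;
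- $e_s\ge1-\epsilon$ for all large $s$, almost surely, with pruning and lossy links.

*Proof:* Let UE 1 have the fewest samples. On $m$ "large" weights, put $z_{1j}=0$ and $z_{ij}=K/(K-K_1)\le2$ for $i\ne1$, so that $W_j^*=1$. On the other $k$ weights, put $z_{ij}=\gamma\in(0,1)$ for all $i$. These $k$ weights never move.

The first claim is immediate. For a large weight without pruning, convexity gives
$$(W_{s+1,j}-1)^2\le(1-\eta)(W_{s,j}-1)^2+\eta\mathbf 1\{C_s\ne\mathcal I\},$$
which proves the second.

With pruning, a large weight stays in $[0,2]$. If it were retained infinitely often, a long run of updates from UE 1 alone would almost surely take it below $\gamma$. It could then never be retained again. Hence all large weights are eventually pruned and at most $\gamma$. Then $e_s\ge m(1-\gamma)^2/(m+k\gamma^2)$, and we take $\gamma$ small. ∎

In this example, the models and local gradients along the run have norm at most $2\|W^*\|$. For fixed $I$, the bound of [1] would therefore give a floor of $O(\rho+\max_iq_i)$ for $e_s$, while the true floor is nearly one. This does not contradict [1] for dense uploads, but the bound does not transfer to the uploads counted in (1). The damage can be fast: for $I=2$, $\eta=1$ and $m\le k$, one lost packet of UE 2 causes all of it.

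### B. Problem Formulation

Every weight that leaves the mask frees a place for a pruned weight. Packet errors may therefore help to find useful weights that would otherwise never be trained. We study this in a model with identically distributed data and coupled weights.

**Assumption 2.** $F_i(W)=\|X_i(W-W^*)\|^2/(2K_i)$, where the $X_i\in\mathbb R^{K_i\times n}$ have independent standard Gaussian entries. The support $\mathcal R$ of $W^*$ has size $r\ge1$. The entries of $W_0$ are independent $N(0,\tau^2/K)$ variables, independent of the data.

We let $n\to\infty$ with $K/n\to\infty$. The following stay fixed: $I$, $\rho$, $\tau>0$, $\eta\in(0,1/2]$, the $q_i$, the shares $a_i=K_i/K$, and the $r$ nonzero values of $W^*$.

Since (1) decreases in $\rho$, minimizing latency without an error floor amounts to
$$\sup\ \rho\qquad{\rm s.t.}\qquad\lim_{n\to\infty}\Pr\Big\{\lim_{s\to\infty}W_s=W^*\Big\}=1. \tag{3}$$

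## IV. Proposed Solution

### A. Critical Pruning Rate

**Theorem 2.** Let Assumption 2 hold, and put $\rho_{\rm c}=1-2^{1-I}$.

1. Let the links be lossy and $\rho<\rho_{\rm c}$. For every $\alpha>0$ there is an $S_0$, independent of $n$, such that for large $n$, with probability at least $1-\alpha$,
$$\|W_s-W^*\|^2\le4\|W^*\|^2\Big(1-\frac{\eta(1-\rho)}2\Big)^{s-S_0}\quad\text{for all }s\ge S_0 .$$
2. Let $\rho>\rho_{\rm c}$. There are $c,\pi_0>0$ such that for large $n$, the following holds with probability at least $\pi_0$. For every reception sequence, no weight in $\mathcal R$ is retained in any round $s\le cK/n$. If $K/n^2\to\infty$, none is ever retained. For small $\tau$, one can take $\pi_0$ arbitrarily close to $\big(1-2^{I-1}(1-\rho)\big)^r$.
3. With reliable links, the failure in part 2 occurs for every $\rho>0$. For small $\tau$, one can take $\pi_0$ arbitrarily close to $\rho^r$.

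*Proof:* See Appendix B. ∎

During the failures in parts 2 and 3, $\|W_s-W^*\|\ge\|W^*\|-o(1)$, so essentially nothing is learned.

The threshold has a simple origin. While a relevant weight is pruned, each UE fits the residual with small spurious coefficients on the irrelevant features. The signs of these coefficients are independent across UEs, so a fraction $2^{1-I}$ of the irrelevant weights is unanimous. Packet errors eventually expel the others. Learning can stall when the unanimous weights suffice to fill the mask.

### B. Latency and User Selection

For $K/n^2\to\infty$, the value of problem (3) is $\rho_{\rm c}$ with lossy links. With reliable links, no positive rate is feasible. Packet errors therefore allow the training and uploading term of (1) to shrink by any factor below $2^{I-1}$ without an error floor.

The bandwidth allocation affects the $q_i$, and hence $S_0$, but not the threshold. Part 1 uses only that the $C_s$ are independent and identically distributed (IID) with $p>0$. A BS with reliable links can thus obtain the same benefit by scheduling one random UE per round. Since part 2 covers every reception sequence, no user selection rule raises the threshold for update (2). Methods that probe pruned weights explicitly, such as [9], are outside its scope.

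## V. Numerical Illustration

The following values are computed from the theorems; no simulations are reported. Consider three weights, losses $\frac12\|W-z_i\|^2$, sample numbers $(30,40,50)$, $\eta\le1/2$ and $W_0=W^*$.

| Weight $j$ | $(z_{1j},z_{2j},z_{3j})$ | $W_j^*$ | $d_j$ |
|---|---|---|---|
| 1 | $(-1,6,9)$ | 5.5 | 0 |
| 2 | $(1,3,3)$ | 2.5 | 1 |
| 3 | $(2,2,2)$ | 2 | 2 |

Reliable links rank the weights in the order $1,2,3$. Any lossy links eventually reverse this order. In the regression model, the critical pruning rates for $I=2,3,5$ are $0.5$, $0.75$ and $0.9375$.

## VI. Conclusion

In this letter, packet errors were shown to change which weights pruned FL retains. They give each UE a veto, which can destroy a trained model or can enable exact recovery at any pruning rate below $1-2^{1-I}$. The results assume a common pruning rate, and our bounds on the waiting times grow rapidly as $p$ or $\eta$ decreases. Unequal pruning rates remain open, as does the permanence of the failure in Theorem 2 when $n\ll K\lesssim n^2$.

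## Appendix A: Proof of Theorem 1

Fix a weight and drop its index. When retained, it is updated by $\phi_C(x)=x-\eta f_C'(x)$. Part 2 below adapts the covering argument for expansions in a non-integer base [12].

**Lemma 2.** Let Assumption 1 hold, and let $J\supseteq H$ be a bounded interval.

1. Every $\phi_C$ maps $J$ into $J$.
2. For $y\in H$ and $T\ge1$, some sequence of $T$ single-UE updates takes every $x\in J$ to within $(1-\eta\mu)^T|J|$ of $y$.
3. Let $b(x)$ be the infimum of the magnitudes reachable from $x$ by zero or more updates. If $0\notin H$, then $b(x)>0$ for all but countably many $x$.

*Proof:* Each $\phi_C$ has difference quotients in $[1/2,1-\eta\mu]$ and a fixed point in $H$. This gives part 1.

Write $H=[z_-,z_+]$, and let $\phi_-,\phi_+$ be the maps of UEs attaining the endpoints. Then $\phi_-(H)$ contains the lower half of $H$, and $\phi_+(H)$ contains the upper half. Taking preimages $T$ times, we write $y$ as the image of a point of $H$ under $T$ of these maps. Their composition is $(1-\eta\mu)^T$-Lipschitz, which gives part 2.

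Each update multiplies the distance to $H$ by at most $1-\eta\mu$. After a bounded number of updates, depending on $x$, the magnitude therefore stays above ${\rm dist}(0,H)/2$. Before that, only finitely many values are reachable. Every composition is injective, so only countably many $x$ can reach zero exactly. This gives part 3. ∎

We follow each weight only in the rounds in which it is retained, as is done for bandit arms [13]. Since $M_s$ is determined before $C_s$ is drawn, the reception sets in these rounds are IID, after padding with independent copies if there are finitely many. Almost surely, every finite sequence of singletons occurs among them.

Apply Lemma 2 with $y$ the point of $H_j$ nearest zero and $J$ the convex hull of $H_j$ and $W_{0,j}$. A weight keeps its value between retentions, and has its initial value at the first one. Hence, almost surely,
$$j\text{ is retained infinitely often}\ \Longrightarrow\ \inf_{s:\,j\in M_s}|W_{s,j}|\le\min\{|W_{0,j}|,d_j\}. \tag{4}$$

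*Part 1.* By Lemma 2, for almost every $W_0$ all unanimous weights stay above some $b_0>0$ in magnitude. If $|U|\ge k$, then so do all retained weights. By (4), each $j\notin U$ is retained finitely often.

If $|U|<k$, some $j\notin U$ is retained infinitely often, and (4) gives $\theta_\infty=0$. Once $\theta_s<b_0$, all of $U$ is retained.

*Part 2.* The interval $J$ is at distance $\omega_j$ from zero, so $|W_{s,j}|\ge\omega_j$ always. Let $\omega$ be the $k$-th largest score. Every retained weight then has magnitude at least $\omega$. By (4), weights with $\omega_j<\omega$ are retained finitely often.

Fewer than $k$ scores exceed $\omega$, so some weight of score $\omega$ is retained infinitely often. Thus (4) gives $\theta_\infty\le\omega$. Every weight with $\omega_j>\omega$ eventually stays above $\theta_s$ and is retained.

*Part 3.* Take $J=H_j$. For each of the $m$ weights of smaller margin, one sequence of $T$ singletons takes its magnitude below $\omega$, after which it is never retained. Each block of $T$ retentions equals this sequence with probability at least $p^T$. The weight is thus retained at most $Tp^{-T}$ times in expectation. Every non-final mask contains one of these $m$ weights. ∎

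## Appendix B: Proof of Theorem 2

Constants below do not depend on $n$ or $K$, and $n$ is taken large. Put
$$E_i=X_i^TX_i/K_i-{\rm Id},\qquad\kappa=(1-\rho)/2,\qquad\Lambda=2\|W^*\| .$$
With probability at least $1-2e^{-u^2/2}$, all singular values of $X_i$ lie within $\sqrt n+u$ of $\sqrt{K_i}$ [14, Theorem II.13]. Taking $u=\sqrt n$, we have with probability tending to one
$$\max_C\|E_C\|\le\delta:=c_0\sqrt{n/K},\qquad\|W_0\|\le2\tau\sqrt{n/K}.$$
We work on this event. Let $\mathcal N$ be the complement of $\mathcal R$, and let $Y_s=\sqrt KP_{\mathcal N}W_s$. For $j\in M_s$, update (2) reads
$$W_{s+1,j}=(1-\eta)W_{s,j}+\eta W_j^*+\eta\big[E_{C_s}(W^*-\tilde W_s)\big]_j. \tag{5}$$

**Step 1: Uniform bounds.** We claim that for every reception sequence and every $s$,
$$\|\tilde W_s-W^*\|\le\Lambda,\qquad\|Y_s\|\le c_1\sqrt n, \tag{6}$$
and that each $j\in\mathcal R$ which has been updated $l$ times satisfies
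$$|W_{s,j}-W_j^*|\le(1-\eta)^l|W_{0,j}-W_j^*|+\delta\Lambda. \tag{7}$$
Take $c_1^2=\max\{4\tau^2,c_0^2\Lambda^2/\kappa\}$. The claims hold at $s=0$. Assume them at $s$. Then (5) gives (7) at $s+1$.

The mask contains the $k-r\ge\kappa n$ largest weights of $\mathcal N$, so
$$\|P_{M_s}Y_s\|^2\ge\kappa\|Y_s\|^2. \tag{8}$$
By (5), (8) and convexity of the squared norm,
$$\|Y_{s+1}\|^2\le(1-\eta\kappa)\|Y_s\|^2+\eta c_0^2\Lambda^2n\le c_1^2n .$$
Together with (7), this places both $W_{s+1}$ and $\tilde W_{s+1}$ within $\|W^*\|+o(1)\le\Lambda$ of $W^*$, and closes the induction.

By (7), a weight in $\mathcal R$ that has been updated has magnitude at least $\eta|W_j^*|-o(1)>\theta_0$. By Lemma 1, it stays retained. Hence $Q_s=\mathcal R\setminus M_s$ is non-increasing, and its members still have their initial values.

**Step 2: Decoupling.** For nonempty $Q\subseteq\mathcal R$ and $j\in\mathcal N$, define
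$$z^Q_{ij}=\sqrt K\,[E_iP_QW^*]_j .$$
Given the data columns in $\mathcal R$, these are independent centered Gaussians over $(i,j)$. Their variances are $K\|X_iP_QW^*\|^2/K_i^2$, which tend in probability to $\|P_QW^*\|^2/a_i$.

While $Q_s=Q$, each retained $j\in\mathcal N$ follows
$$Y_{s+1,j}=(1-\eta)Y_{s,j}+\eta z^Q_{C_s,j}+\eta\xi_{s,j}, \tag{9}$$
where $\xi_s=\sqrt KE_{C_s}(W^*-P_QW^*-\tilde W_s)$. Let $s_Q$ be the first round with $Q_s=Q$. By (6) and (7),
$$\|\xi_s\|\le c_2\sqrt n\,\Big(\sqrt{n/K}+(1-\eta)^{s-s_Q}\Big). \tag{10}$$
The last term is absent if $Q=\mathcal R$. We call (9) without $\xi$ the *ideal chain*. Lemma 2 applies to it with $\mu=\beta=1$.

**Step 3: Proof of part 1.** Choose $v>0$ such that, with probability at least $1-\alpha/3$, all $j\in\mathcal R$ have $\sqrt K|W_{0,j}|\ge v$. Put $\epsilon=(\rho_{\rm c}-\rho)/2$.

Let $G_Q$ be the set of $j\in\mathcal N$ for which $z^Q_{1j},\dots,z^Q_{Ij}$ take both signs and lie in $[-Z,Z]$. Both signs occur with probability $\rho_{\rm c}$. For a large constant $Z\ge v$, the law of large numbers thus gives $|G_Q|\ge(\rho+\epsilon)n$ for all $Q$, with probability tending to one. Fix data and an initialization with these properties.

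Let $\chi(y)=\min\{1,(2|y|/v-1)_+\}$. For $j\in G_Q$, run the ideal chain from $y_0=y$ and define the smoothed hitting time
$$V_j(y)=\mathbb E\sum_{l\ge0}\ \prod_{u=0}^l\chi(y_u).$$
It satisfies $V_j(0)=0$ and
$$V_j(y)=\chi(y)\big(1+\mathbb E\,V_j(y_1)\big). \tag{11}$$
Choose $T$ with $2Z(1-\eta)^T\le v/2$. By Lemma 2, a chain in $[-Z,Z]$ stays there, and reaches $[-v/2,v/2]$ within $T$ steps with probability at least $p^T$. Thus $V_j\le\bar V:=Tp^{-T}$ on $[-Z,Z]$.

The function $\chi$ is $(2/v)$-Lipschitz and constant outside $[-v,v]$. By the recursion in (11), the Lipschitz constants of successive partial sums of $V_j$ satisfy
$$L_{l+1}\le2(1+\bar V)/v+(1-\eta)L_l,\qquad L_0=0 .$$
Hence $V_j$ is finite and $L$-Lipschitz on $\mathbb R$, with $L=2(1+\bar V)/(\eta v)$.

Set $\Psi_s=\sum_{j\in G_Q}V_j(Y_{s,j})$. By (6), $0\le\Psi_s\le Lc_1n$. While $Q_s=Q$, some pruned weight has magnitude at least $v/\sqrt K$, so every retained $j\in G_Q$ has $\chi(Y_{s,j})=1$. At least $\epsilon n$ members of $G_Q$ are retained, and pruned members do not move. Using (9)–(11) and $\|\xi_s\|_1\le\sqrt n\|\xi_s\|$, we obtain
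$$\mathbb E[\Psi_{s+1}-\Psi_s\mid C_0,\dots,C_{s-1}]\le-\frac{\epsilon n}2+\eta Lc_2n(1-\eta)^{s-s_Q}.$$

Sum this until $Q_s$ changes, first over a finite horizon and then by monotone convergence. Given that $Q$ is reached, the expected time spent there is at most $2L(c_1+c_2)/\epsilon$. At most $r$ nonempty sets are visited. By Markov's inequality, $Q_{S_0}=\emptyset$ with probability at least $1-\alpha/3$, where
$$S_0=\lceil6rL(c_1+c_2)/(\epsilon\alpha)\rceil .$$

From then on, $\tilde W_s-W^*=P_{M_s}(W_s-W^*)$. For $\delta\le1/4$ and $\eta\le1/2$, we have $(1-\eta+\eta\delta)^2\le1-\eta$. Hence (5) and (8) give
$$\|W_{s+1}-W^*\|^2\le\|W_s-W^*\|^2-\eta\|P_{M_s}(W_s-W^*)\|^2\le(1-\eta\kappa)\|W_s-W^*\|^2 .$$
Since $\|W_{S_0}-W^*\|\le\Lambda$ and the excluded events have total probability at most $2\alpha/3+o(1)$, part 1 follows.

**Step 4: Proof of parts 2 and 3.** Let $b(y,z)$ be the quantity in part 3 of Lemma 2 for the ideal chain with start $y$ and local optima $z\in\mathbb R^I$. It is $1$-Lipschitz in $z$ for the maximum norm.

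Let $g$ be standard Gaussian, and let $\bar z$ be independent of $g$ with independent $N(0,\|W^*\|^2/a_i)$ entries. By Lemma 2,
$$\Pr\{b(\tau g,\bar z)>0\}=2^{1-I}>1-\rho .$$
Choose $0<v<v'$ with $\Pr\{b(\tau g,\bar z)>v'\}>1-\rho$. Call $j\in\mathcal N$ *safe* if $b(Y_{0,j},z^{\mathcal R}_{\cdot j})>v'$. The law of large numbers, the convergence of the variances and the Lipschitz property give a constant $\epsilon>0$ such that at least $k+\epsilon n$ weights are safe, with probability tending to one.

With probability $\Pr\{\tau|g|<v\}^r$, every $j\in\mathcal R$ has $\sqrt K|W_{0,j}|<v$. Take any smaller positive $\pi_0$ and work on the intersection of these events.

While $Q_s=\mathcal R$, (10) gives $\|\xi_s\|\le c_2n/\sqrt K$. In one round, at most
$$N_0=\frac{c_2^2n^2}{K(v'-v)^2}$$
weights therefore have $|\xi_{s,j}|>v'-v$. A safe weight for which this has never happened is within $v'-v$ of its ideal chain, so $|Y_{s,j}|>v$.

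By induction, as long as $sN_0\le\epsilon n$, at least $k$ weights of $\mathcal N$ exceed every weight of $\mathcal R$ in magnitude, and $Q_s=\mathcal R$. This proves the claim with $c=\epsilon(v'-v)^2/c_2^2$. If $K/n^2\to\infty$, then $N_0<1$, so no such weight exists in any round and $Q_s=\mathcal R$ forever. The argument applies to every reception sequence.

If the entries of $\bar z$ share a sign and $\eta\min_i|\bar z_i|\ge2\tau|g|$, then $b(\tau g,\bar z)=\tau|g|$. For small $\tau$ we may therefore take $v=\tau w$ and $v'=\tau w'$, for any $0<w<w'$ with $2^{1-I}\Pr\{|g|>w'\}>1-\rho$. Then $\Pr\{|g|<w\}$ can be made arbitrarily close to $1-2^{I-1}(1-\rho)$, which completes part 2.

Finally, the system with reliable links is the same as one UE holding all $K$ samples. Steps 1, 2 and 4 apply with $I=1$ and give part 3. ∎
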